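\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\begin{frontmatter}
\title{Degree heterogeneity and the optimal estimation rate in a dense
$\beta$-model with dependent edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We add to the $\beta$-model on $n$ nodes a dependence term $\gamma\Phi$, where
$\Phi$ counts copies of a fixed connected graph $F$ in the dense scaling. All
$n+1$ parameters are bounded by an arbitrary constant. Let
$h=\sum_i(\beta_i-\bar\beta)^2$. Among parameters with $1+h$ of a given order,
the minimax rate for estimating $\gamma$ from one graph is $(n+h^2)^{-1/2}$ if
$F$ contains a triangle, and $(1+h^2)^{-1/2}$ if $F$ is triangle-free and not a
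star. For a star, no estimator is uniformly consistent. Whenever the rate tends
to zero, an explicit estimator attains it with no assumption of weak dependence.
After studentization it is asymptotically normal for $\gamma\ge0$ and for
slightly negative $\gamma$. The approximate inverse of Yan and Xu, applied to a
random balanced matrix, then gives uniformly consistent estimates of all
the $\beta_i$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
When a model is fitted to one large network, two effects have to be told apart:
some nodes attract more edges than others, and edges influence one another. The
$\beta$-model \cite{CDS} describes the first effect with independent edges. Its
Fisher information is a balanced symmetric matrix with positive elements, and
the approximate inverse found by Yan and Xu \cite{YX12} leads to a central limit
theorem for it \cite{YX13}. Exponential random graph models describe the second
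effect, but they have phase transitions, and very different parameters can share
one graph limit \cite{CD}.

We consider the two effects together. Fix a connected graph $F$ with $v\ge2$
vertices. For a simple graph on $n$ nodes with adjacency matrix $A$ and degrees
$d_i$, let $\Phi(A)$ be $n^{2-v}$ times the number of subgraphs isomorphic to
$F$. We observe one graph from
\begin{equation}\label{model}
\PP_{\beta,\gamma}(A)\propto\exp\Big\{\sum_{i=1}^n\beta_id_i+\gamma\Phi(A)\Big\},
\qquad \max_i|\beta_i|\le L,\quad|\gamma|\le L.
\end{equation}
The constant $L>0$ is arbitrary, so critical points and coexisting phases are
included.

For a pair of nodes $e$, let $\nabla_eX=X|_{A_e=1}-X|_{A_e=0}$. Put
$K_e=\nabla_e\Phi$ and $\sigma(x)=e^x/(1+e^x)$. For an ordered quadruple
$s=(i,j,k,l)$ of distinct nodes, let
\begin{align*}
Y_s&=A_{ij}A_{kl}(1-A_{jk})(1-A_{li}),\\
D_s&=\Phi|_{A_{ij}=A_{kl}=0,\,A_{jk}=A_{li}=1}
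    -\Phi|_{A_{ij}=A_{kl}=1,\,A_{jk}=A_{li}=0}.
\end{align*}
Thus $D_s$ is the change of $\Phi$ under a switch that preserves every degree.
We define $\hat\gamma$ and then $\hat\beta$ by
\begin{gather}
U(\hat\gamma)=0,\qquad U(g):=n^{-2}\sum_sY_sD_se^{gD_s/2},\label{est1}\\
d_i=\sum_{j\ne i}\sigma(\hat\beta_i+\hat\beta_j+\hat\gamma K_{ij}),
\qquad i=1,\dots,n.\label{est2}
\end{gather}
Both are stationarity equations of convex functions, and neither involves the
normalizing constant of \eqref{model}.

Let $h=h(\beta)=\sum_i(\beta_i-\bar\beta)^2$, where $\bar\beta$ is the mean of
the $\beta_i$, and define
\[
I=I(\beta)=\begin{cases}
n+h^2&\text{if $F$ contains a triangle},\\
1+h^2&\text{if $F$ is triangle-free and not a star},\\
1&\text{if $F$ is a star}.
\end{cases}
\]
The next section shows that $\hat\gamma-\gamma=O_P(I^{-1/2})$ throughout
\eqref{model} whenever $I\to\infty$, and that $I^{-1/2}$ is the minimax rate.
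So heterogeneity among the $n$ nuisance parameters is itself a source of
information about dependence. We also obtain confidence intervals for $\gamma$.
They are asymptotically exact unless $\gamma$ is strongly negative, and slightly
widened intervals are valid for all $\gamma$.

\section{Explicit bounds on the estimation error}
Given all other edges, $e=\{i,j\}$ is present with probability
$p_e=\sigma(\beta_i+\beta_j+\gamma K_e)$. Let
\[
t_e=p_e(1-p_e),\quad t_{ii}=\sum_{j\ne i}t_{ij},\quad \xi_e=A_e-p_e,\quad
K_{ef}=\nabla_e\nabla_f\Phi\ge0 .
\]
For $s=(i,j,k,l)$, let $\chi_s$ equal $-1$ on $ij,kl$, equal $+1$ on $jk,li$,
and vanish elsewhere. We write $e\in s$ for these four pairs. Put
$q_s=\prod_{e\in s}t_e^{1/2}$ and
\begin{gather*}
H=n^{-2}\sum_sD_s^2,\qquad J=2U'(\gamma),\\
u_e=n^{-2}\sum_s\chi_s(e)q_sD_s,\qquad a_e=(u_e/t_e)|_{A_e=0}.
\end{gather*}
For arrays $b,b'$ of functions of $A$, indexed by pairs, define
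\begin{equation}\label{V}
V(b,b')=\sum_et_eb_eb'_e-\gamma\sum_{e,f}K_{ef}t_et_fb_eb'_f
+\sum_{e,f}t_et_f(\nabla_fb_e)(\nabla_eb'_f).
\end{equation}
Let $V=V(a,a)$ and $V_i=V(1^i,1^i)$, where $1^i_e$ indicates $i\in e$. A hat
means that $(\hat\beta,\hat\gamma)$ is substituted for $(\beta,\gamma)$ after
all differences have been taken.

\begin{theorem}\label{upper}
There is $\gamma_0>0$, depending only on $F$, such that the following hold along
every sequence of parameters in \eqref{model} with $I\to\infty$.

\noindent(a) With probability tending to one, \eqref{est1} and \eqref{est2} have
unique solutions, and
\[
\hat\gamma-\gamma=O_P(I^{-1/2}),\qquad
\max_i|\hat\beta_i-\beta_i|=O_P\big(\sqrt{\log n/n}+I^{-1/2}\big).
\]
(b) If $\gamma\ge-\gamma_0$, then
$\hat J(\hat\gamma-\gamma)/\hat V^{1/2}\to N(0,1)$ in law.

\noindent(c) If $I/n\to\infty$ and $\gamma\le\gamma_0$, then any fixed number of
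the variables $\hat t_{ii}(\hat\beta_i-\beta_i)/\hat V_i^{1/2}$ converge in law
to independent standard normals.

\noindent(d) Fix $z,\epsilon>0$. With no further condition on $\gamma$, the
interval
\[
\hat\gamma\pm\big(z\hat V_+^{1/2}+\epsilon\sqrt H\big)/\hat J
\]
has asymptotic coverage at least $\PP(|N(0,1)|\le z)$. If $I/n\to\infty$, so has
$\hat\beta_i\pm\big(z(\hat V_i)_+^{1/2}+\epsilon\sqrt n\big)/\hat t_{ii}$.
\end{theorem}

\begin{proof}
Since $I\to\infty$, $F$ is not a star. The positive constants $c,C$, and those
implied by $\lesssim$ and $O(\cdot)$, do not depend on $n$, $A$ or the
parameters. We write $\|\cdot\|$ for the Euclidean norm of an array and
$\|\cdot\|_\op$ for the spectral norm.

\step{Step 1. Bounds on differences.}
We repeatedly use
\begin{gather}
\E[\xi_eX]=\E[t_e\nabla_eX],\label{ibp}\\
\nabla_e(XX')=X\nabla_eX'+X'\nabla_eX+(1-2A_e)(\nabla_eX)(\nabla_eX').\notag
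\end{gather}
Identity \eqref{ibp} also holds conditionally on the edges other than $e$. Put
$\kappa_{ef}=n^{-|f\setminus e|}$. The symmetric matrix $\kappa$ has row sums at
most $4$, so $\|\kappa\|_\op\le4$. Also $\sum_{f\ne e}\kappa_{ef}^2\lesssim1/n$.

For a node set $S$ of bounded size, call a function $X$ of $A$ \emph{regular at}
$S$ if
\[
|\nabla_{e_1}\cdots\nabla_{e_k}X|\le C_k\,n^{-|(e_1\cup\dots\cup e_k)\setminus S|}
\]
for all $k\ge0$ and all pairs $e_1,\dots,e_k$. Three rules hold.
\begin{enumerate}
\item[(i)] Regularity is preserved by enlarging $S$, by freezing an edge
variable, and by taking a smooth function of boundedly many regular functions.
For the last claim, apply the chain rule to the multi-affine interpolations and
use the subadditivity of $|\cdot\setminus S|$.
\item[(ii)] If $X$ is regular at $S$, then $n^{|f\setminus S|}\nabla_fX$ is
regular at $S\cup f$.
\item[(iii)] If $X_y$ is regular at $S\cup y$ for each $r$-tuple $y$ of nodes
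outside $S$, then $n^{-r}\sum_yX_y$ is regular at $S$. Indeed, only $O(n^{r-j})$
tuples contain $j$ given nodes.
\end{enumerate}
Consequently $\Phi/n^2$ and $H/n^2$ are regular at $\emptyset$, and
$K_e,t_e,\xi_e,u_e,a_e$ are regular at $e$. In particular
$K_{ef}\lesssim\kappa_{ef}$. Note that $K_e,p_e,t_e,a_e$ are free of $A_e$.

Changing the four pairs of $s$ one at a time writes $D_s$ as
$\sum_e\chi_s(e)K_e$, with those pairs frozen in each term. Hence, for
$s=(i,j,k,l)$ and a node $m$ outside $s$,
\begin{equation}\label{D}
\begin{gathered}
D_s=\sum_e\chi_s(e)K_e+O(1/n),\qquad
|\nabla_fD_s|\lesssim\sum_{e\in s,\,e\ne f}\kappa_{ef},\\
\nabla_{im}D_s=K_{il,im}-K_{ij,im}+O(n^{-2}).
\end{gathered}
\end{equation}
Thus $\sum_f|\nabla_fD_s|\lesssim1$, $\sum_s|\nabla_fD_s|\lesssim n^2$ and
$\sum_s(\nabla_fD_s)^2\lesssim n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{gradH}
\|\nabla H\|\lesssim1+\sqrt H,\qquad \|a\|^2+\|u\|^2\lesssim H .
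\end{equation}
Moreover $t_ea_e=u_e+O(1/n)$, and $\sum_{j\ne i}u_{ij}=0$ for every $i$.

For an array $b$ with $b_e$ regular at $e$ and free of $A_e$, put
\[
\Gamma(b)=\sum_{e,f}(\nabla_fb_e)^2+\sum_{e,f,g}(\nabla_f\nabla_gb_e)^2 .
\]
A nonzero term involves $w\ge3$ nodes. By (ii) and (iii), the terms with $w$
nodes add up to $n^{4-w}$ times a function regular at $\emptyset$. So
$\Gamma(b)/n$ is regular at $\emptyset$, whence $\Gamma(b)\lesssim n$ and
$\|\nabla\Gamma(b)\|\lesssim1$. The terms with $w\ge4$ contribute $O(1)$. The
same statements hold for the last sum in \eqref{V}.

\step{Step 2. A typical event.}
Let $X=\sum_eb_e\xi_e$ with nonrandom $b$. Then
$\sum_e|b_e\nabla_eX|\lesssim\|b\|^2$. As $t_e\le\min(p_e,1-p_e)$, \eqref{ibp}
gives $|\E Xe^{\theta X}|\lesssim|\theta|\|b\|^2\E e^{\theta X}$ for all real
$\theta$. Therefore $\E e^{\theta X}\le e^{C\theta^2\|b\|^2}$.

Let $\Xi=(\xi_{ij})$, with zero diagonal, and let $R_i=\sum_j\xi_{ij}$. Let
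$\mathcal E$ be the event that
\[
\|\Xi\|_\op\le C\sqrt n,\qquad\max_i|R_i|\le C\sqrt{n\log n},
\]
and that every set of at most $v$ nodes has at least $cn$ common neighbours.
Then $\PP(\mathcal E)\to1$. The first two properties follow from union bounds,
over a $1/4$-net of the sphere and over $i$. For the third, all $p_e$ exceed a
constant $p>0$, so $A$ stochastically dominates $G(n,p)$ and Chernoff's bound
applies. Embedding the vertices of $F$ one at a time shows that, on $\mathcal E$,
every subgraph of $F$ has density at least $c$, and
\begin{equation}\label{embed}
nK_{ij,im}\ge cA_{jm};\qquad
n\nabla_{jm}K_{ij,im}\ge c\ \text{ if $F$ contains a triangle}.
\end{equation}

\step{Step 3. Heterogeneity makes $H$ large.}
Define $\eta$ by $n\eta^2=1+\sqrt H$, so that $n^{-1/2}\le\eta\lesssim1$. We
show that, on $\mathcal E$,
\begin{gather}
h\lesssim n\eta^2,\label{S1}\\
\sum_{e,f}(\nabla_fa_e-\nabla_ea_f)^2\lesssim n\eta^2,\label{S2}\\
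\Gamma(a)\lesssim n\eta^2\quad\text{if $F$ is triangle-free},\label{S3}\\
\Big|\sum_{e,f}K_{ef}u_eu_f\Big|\lesssim\eta\|u\|^2.\label{S4}
\end{gather}
The idea is that a small $H$ makes $K$ nearly additive. Then $A$ is close to a
$\beta$-model, in which $K$ can be additive only if all nodes are alike.

Set $K_{ii}=0$, $z_i=n^{-1}\sum_jK_{ij}-(2n^2)^{-1}\sum_{k,l}K_{kl}$, and
$\Delta_{ij}=K_{ij}-z_i-z_j$ for $i\ne j$. Averaging \eqref{D} gives
$\Delta_{ij}=-n^{-2}\sum_{k,l}D_{(i,j,k,l)}+O(1/n)$, so
\begin{equation}\label{Delta}
\|\Delta\|\lesssim n\eta^2 .
\end{equation}
Let $\alpha_i=\beta_i+\gamma z_i$, $x_i=\alpha_i-\bar\alpha$ and
$P_{ij}=\sigma(\alpha_i+\alpha_j)$. The $\alpha_i$ are bounded and
$|p_{ij}-P_{ij}|\lesssim|\Delta_{ij}|$, so
$\|A-P\|_\op\lesssim\sqrt n+n\eta^2\lesssim n\eta$.

Give the vertices $\omega$ of $F$ independent uniform labels
$y_\omega\in\{1,\dots,n\}$, and let $\langle\cdot\rangle$ denote the average
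over labels. For an ordered edge $(\mu,\nu)$ of $F$, average the product of the
entries of $A$ over the other edges of $F$, given $y_\mu=i$ and $y_\nu=j$. Sum
over $(\mu,\nu)$, divide by $|\mathrm{Aut}\,F|$, and call the result
$K^\circ_{ij}$. Then $K_{ij}=K^\circ_{ij}+O(1/n)$ for $i\ne j$. Since
$\sum_ix_i=0$, \eqref{Delta} gives
\begin{equation}\label{xKx}
x^\top K^\circ x\lesssim n\eta^2\|x\|^2 .
\end{equation}
On the other hand, $(\mu,\nu)$ contributes $\langle\pi f_\mu f_\nu\rangle$ to
$|\mathrm{Aut}\,F|\,x^\top K^\circ x$. Here $\pi\in\{0,1\}$ is the product over
the edges that avoid $\mu$ and $\nu$, so $\langle\pi\rangle\ge c$, and
\[
f_\mu=\sum_ix_i\prod_{\omega\sim\mu,\ \omega\ne\nu}A_{iy_\omega},
\]
with $f_\nu$ defined symmetrically. If $\mu$ is a leaf, then $f_\mu=0$.
Otherwise let $f^P_\mu$ be the same sum with $P$ in place of $A$. Its product is
a function of $\alpha_i$ with derivative between two positive constants, so
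$c\|x\|^2\le f_\mu^P\le C\|x\|^2$. Replacing one factor at a time gives
\[
\langle(f_\mu-f_\mu^P)^2\rangle\lesssim\|A-P\|_\op^2\|x\|^2/n\lesssim n\eta^2\|x\|^2 .
\]
As $F$ is not a star, some edge contains no leaf. Therefore
\[
x^\top K^\circ x\ge c\|x\|^4-C\sqrt n\,\eta\|x\|^3-Cn\eta^2\|x\|^2 .
\]
With \eqref{xKx} this yields $\|x\|^2\lesssim n\eta^2$. Hence the matrix
$B_{ij}=A_{ij}-\rho$, where $\rho=\sigma(2\bar\alpha)$, satisfies
\begin{equation}\label{B}
\|B\|_\op\lesssim n\eta .
\end{equation}

Consider a product of entries of $A$ along edges of $F$, averaged over some
labels with the remaining labels fixed. Replace by $\rho$, one at a time, the
entries that involve an averaged label. Each error has a factor
$B_{y_\mu y_\nu}$, and no other factor involves both of these labels. By
\eqref{B}, its mean square over the fixed labels is $O(\eta^2)$. Write $\approx$
for equality up to an error whose mean square over the free indices is
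$O(\eta^2)$. We obtain
\[
K_{ij}\approx k_0,\qquad nK_{ij,im}\approx k_1+k_2A_{jm},
\]
where $k_0,k_1,k_2$ are bounded and free of the indices, and $k_2=0$ if $F$ is
triangle-free. The first relation gives $\sum_i(z_i-\bar z)^2\lesssim n\eta^2$.
Since $\beta=\alpha-\gamma z$, \eqref{S1} follows. In turn
$t_{ij}\approx t_0:=\sigma'(2\bar\beta+\gamma k_0)$.

Each four-cycle corresponds to eight quadruples, so
$a_{ij}=-8n^{-2}\sum_{k,l}D_sq_s/t_{ij}$ with $s=(i,j,k,l)$ and $A_{ij}$ frozen
at $0$. All first differences of $D_s$ and of $q_s/t_{ij}$ are $O(1/n)$, and
$D_s\approx0$. By \eqref{D} and \eqref{B},
\[
n\nabla_{im}a_{ij}\approx8k_2n^{-2}\sum_{k,l}\frac{q_s}{t_{ij}}(B_{jm}-B_{lm})
\approx8k_2t_0B_{jm}.
\]
The right side is symmetric in $j,m$. Disjoint pairs $e,f$ contribute $O(1)$, so
\eqref{S2} follows.

If $F$ is triangle-free, the right side vanishes. Also
$\nabla_{im}\nabla_{jm}K_{ij}=0$, while
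$\nabla_{im}\nabla_{jm}K_e=O(n^{-2})$ for the other $e\in s$ when $m$ is outside
$s$. The $O(n)$ choices of $(k,l)$ that include $m$ each give a second
difference $O(1/n)$. Hence $\nabla_{im}\nabla_{jm}a_{ij}=O(n^{-2})$, which
proves \eqref{S3}. This proof of \eqref{S3} remains valid when $a$ is computed
at any other bounded parameter value.

For \eqref{S4}, put $u_{ii}=0$. Non-injective labellings contribute
$O(n^{-1}\sum\kappa_{ef}|u_eu_f|)=O(\|u\|^2/n)$. It thus suffices to bound
$n^2\langle u_{e_1}u_{e_2}\prod A\rangle$, where $e_1\ne e_2$ are edges of $F$,
read at their labels, and the product runs over its other edges. If $e_1,e_2$
share a vertex, condition on its label and leave the entries of $A$ at that
vertex untouched. Replace all other entries by $\rho$, one at a time. The final
term vanishes because $u$ has zero row sums. By \eqref{B}, each error is at most
$C\eta\langle u_{e_1}^2u_{e_2}^2\rangle^{1/2}=C\eta\langle u_{e_1}^2\rangle$,
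with conditional averages. Removing the conditioning gives
$O(\eta\|u\|^2/n^2)$, as required.

\step{Step 4. A triangle makes $H$ large.}
We show that
\begin{equation}\label{tri}
n/H=O_P(1)\quad\text{if $F$ contains a triangle}.
\end{equation}
Fix $s=(i,j,k,l)$. For $m$ outside $s$, let $w_m=n\nabla_{im}D_s$, which is
regular at $\{i,j,k,l,m\}$. By \eqref{embed},
\[
\nabla_{jm}w_m=-n\nabla_{jm}K_{ij,im}+O(1/n)\le-c\quad\text{on }\mathcal E .
\]
The variable $\xi_{jm}w_m-t_{jm}\nabla_{jm}w_m$ has mean zero given the edges
other than $jm$. The corresponding variable for $m'\ne m$ changes by $O(1/n)$
with $A_{jm}$. So their average over $m$ has second moment $O(1/n)$. With
probability $1-o(1)$, uniformly in $s$, it follows that
\[
\Lambda:=n^{-1}\sum_mw_m^2\ge\Big(n^{-1}\sum_m\xi_{jm}w_m\Big)^2\ge c .
\]
Let $X=\sum_mw_m\xi_{im}$ and $\phi(x)=\delta\tanh(x/\delta)$, with $\delta>0$
fixed. As $w_m$ is free of $A_{im}$, \eqref{ibp} gives $\E X^2\lesssim n$ and
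\[
C\delta\sqrt n\ge\E[X\phi(\sqrt nD_s)]
\ge c\sqrt n\,\E[\Lambda\phi'(\sqrt nD_s)]-C/\delta .
\]
Hence $\PP(\sqrt n|D_s|\le\delta)\le C\delta+o(1)$. By Markov's inequality, with
probability at least $1-2C\delta-o(1)$, at least half of the quadruples have
$D_s^2>\delta^2/n$. This proves \eqref{tri}.

\step{Step 5. A central limit theorem with random weights.}
Call a function $G$ of $A$ a \emph{scale} if $\min_AG\to\infty$, $G/n^2$ is
regular at $\emptyset$, and $\|\nabla G\|\lesssim\sqrt G$. Changing boundedly
many edges changes $G$ by $O(1)$, hence by a factor $1+o(1)$. Call $b$
\emph{admissible} for $G$ if each $b_e$ is regular at $e$ and free of $A_e$, and
$\|b\|^2+\Gamma(b)\lesssim G$.

\emph{Claim.} Let $b^1,\dots,b^r$ be admissible for scales $G_1,\dots,G_r$, and
put
\[
W_j=G_j^{-1/2}\sum_eb^j_e\xi_e,\qquad
\Sigma_{jk}=V(b^j,b^k)/\sqrt{G_jG_k}.
\]
Then $(W,\Sigma)$ is tight. In every subsequential limit, $\Sigma$ is positive
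semidefinite and the law of $W$ given $\Sigma$ is $N(0,\Sigma)$.

We first bound moments for one array $b$ with scale $G$. Let $Z=\sum b_e\xi_e$.
Since $\nabla_ep_f=\gamma t_fK_{ef}+O(\kappa_{ef}^2)$ for $f\ne e$,
\begin{equation}\label{gradZ}
\nabla_eZ=b_e-\gamma\sum_fK_{ef}t_fb_f+N_e+O(1/n),\qquad
N_e=\sum_f\xi_f\nabla_eb_f .
\end{equation}
Similarly, for $f\ne e$,
\[
\nabla_fN_e=M_{ef}+O\Big(\sum_g\kappa_{fg}|\nabla_eb_g|+\kappa_{ef}/n\Big),
\qquad M_{ef}=\sum_g\xi_g\nabla_e\nabla_fb_g .
\]
For disjoint $e,f$ we have $M_{ef}=O(n^{-2})$. For adjacent $e,f$, the terms
with $g\subset e\cup f$ have total sum of squares at most $\Gamma(b)$. The rest,
$M'_{ef}$, is $1/n$ times a function regular at $e\cup f$, so \eqref{ibp} gives
\[
\E(M'_{ef})^2\lesssim n^{-2}\sum_{g\not\subset e\cup f}n^{-2|g\setminus(e\cup f)|}
\lesssim n^{-3}.
\]
Thus $\sum_{e\ne f}(\nabla_fN_e)^2\lesssim G+\|M'\|^2$ and
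$\E\|M'\|^2\lesssim1$. By \eqref{ibp} and Cauchy--Schwarz,
\[
\E\frac{\|N\|^2}{G}=\sum_{e\ne f}\E\Big[t_f(\nabla_eb_f)\nabla_f\frac{N_e}G\Big]
\lesssim1+\E\frac{\|N\|}{G}.
\]
Hence $\E\|N\|^2/G\lesssim1$ and $\E\|\nabla Z\|^2/G\lesssim1$. In the same way,
$\E Z^2/G=\sum_e\E[t_eb_e\nabla_e(Z/G)]\lesssim1+\E|Z|/G$. So $W=Z/\sqrt G$ has
bounded second moment. Since $|\nabla_eZ|\lesssim1$, the product rule also gives
\begin{equation}\label{gradW}
\|\nabla W-G^{-1/2}\nabla Z\|+\max_e|\nabla_eW|\lesssim(1+|W|)G^{-1/2}.
\end{equation}

Next, $\Sigma$ is bounded. The first two sums in \eqref{V} combine to
$\sum_fb'_fx_f$, with $x_f$ regular at $f$ and $\|x\|\lesssim\|b\|$. The product
rule, $\|\kappa\|_\op\le4$ and Step 1 give
$\|\nabla V(b,b')\|\lesssim\|b\|+\|b'\|+1$. Therefore
$\|\nabla\Sigma_{jk}\|=o(1)$ uniformly in $A$.

Fix $\theta\in\mathbb R^r$ and a smooth function $\phi$. For $\tau\in[0,1]$ put
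\[
X=\phi(\Sigma)\exp\{\mathrm i\tau\theta^\top W+\tau^2\theta^\top\Sigma\theta/2\}.
\]
By Taylor's formula and \eqref{gradW},
$\nabla X=\mathrm i\tau X\sum_k\theta_kG_k^{-1/2}\nabla Z_k$ up to a vector of
expected norm $o(1)$. In particular $\E\|\nabla X\|\lesssim1$. By \eqref{ibp},
\[
\E[W_jX]=\mathrm i\tau\sum_k\theta_k\,
\E\Big[X_{jk}\sum_et_eb_e^j\nabla_eZ_k\Big]+o(1),\qquad
X_{jk}=\frac X{\sqrt{G_jG_k}}.
\]
Insert \eqref{gradZ}. Its first two terms give the first two sums of
$V(b^j,b^k)$, and its error is negligible. The term $N_e$ gives
$\sum_f\xi_fc_f$, where $c_f=\sum_et_eb^j_e\nabla_eb^k_f$. We have
$\|(c_f)\|\lesssim\|b^j\|$ and $|\nabla_fc_f|\lesssim1/n$. A second use of
\eqref{ibp} therefore gives
\[
\E\Big[X_{jk}\sum_f\xi_fc_f\Big]=\E\Big[X_{jk}\sum_ft_f\nabla_fc_f\Big]+o(1).
\]
Finally, $\sum_ft_f\nabla_fc_f$ differs from the third sum of $V(b^j,b^k)$ by
$O\big(\sum_{e\ne f}\kappa_{ef}^2(|b^j_e|+\kappa_{ef})\big)=O(\|b^j\|+1)$. Thus
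\[
\E[W_jX]=\mathrm i\tau\E[(\Sigma\theta)_jX]+o(1),
\]
uniformly in $\tau$. It follows that $\frac d{d\tau}\E X=o(1)$. Comparing
$\tau=0$ and $\tau=1$ shows that every limit satisfies
$\E[e^{\mathrm i\theta^\top W}\mid\Sigma]=e^{-\theta^\top\Sigma\theta/2}$. The
left side has modulus at most one, so $\Sigma$ is positive semidefinite. The
claim is proved.

\step{Step 6. The estimator of $\gamma$.}
From now on let $G=I+H+\Gamma(a)$ and $Z=\sum_ea_e\xi_e$. By Step 1, $G$ is a
scale and $a$ is admissible for it. By \eqref{S1}, \eqref{S3} and \eqref{tri},
\begin{equation}\label{GH}
G/H=O_P(1).
\end{equation}
Write $\E_s$ for expectation given all edge variables except the four pairs of
$s$. Then $D_s$ is fixed, and $\E_sY_s\ge c_0$ for a constant $c_0\in(0,1)$. Put
$X=n^{-2}\sum_s(c_0-Y_s)D_s^2$. Over the sixteen states of the four pairs,
$X_+/G^2$ varies by $O(G^{-2})$. Hence
\[
\E\frac{X_+^2}{G^2}=n^{-2}\sum_s\E\Big[(c_0-Y_s)D_s^2\frac{X_+}{G^2}\Big]
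\le C\,\E\frac H{G^2}\to0 .
\]
With \eqref{GH}, this gives $cH\le J\le CH$ with probability tending to one.

For $s=(i,j,k,l)$ let $s'=(j,k,l,i)$, so that $D_{s'}=-D_s$. Then
$\Omega:=2U(\gamma)+Z$ equals $n^{-2}\sum_sD_sr_s$, where
\[
r_s=Y_se^{\gamma D_s/2}-Y_{s'}e^{-\gamma D_s/2}
+\sum_{e\in s}\chi_s(e)\,\xi_e\,(q_s/t_e)|_{A_e=0}.
\]
A switch preserves degrees, so $\E_sY_{s'}=e^{\gamma D_s}\E_sY_s$. Hence
$\E_sr_s=0$ exactly. The conditional law of the four pairs is within $O(1/n)$ of
the product law with means $p_e$. Thus
\[
e^{\gamma D_s/2}\E_sY_s=(\E_sY_s\,\E_sY_{s'})^{1/2}=q_s+O(1/n).
\]
For $f\in s$, the first two terms of $r_s$ contribute $-\chi_s(f)q_s+O(1/n)$ to
$\E_s[r_sA_f]$, and the last sum contributes $\chi_s(f)q_s+O(1/n)$. So
$\E_s[r_sA_f]=O(1/n)$.

Expand $\Omega/G$ in these four variables. Its constant term contributes nothing
to $\E_s[r_s\Omega/G]$, its linear terms gain a factor $1/n$, and the rest is
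bounded by second differences. Both $\Omega$ and $G$ have first differences
$O(1)$ and second differences $O(1/n)$. With
$g_s=1/n+\max_{e\in s}|\nabla_eG|$, we obtain
\[
|\E_s[r_s\Omega/G]|\lesssim\Big(\frac1n+\frac{g_s}G\Big)
\Big(\frac1G+\frac{|\Omega|}{G^2}\Big),
\]
where the right side may be evaluated at any of the sixteen states. By
Cauchy--Schwarz, $n^{-2}\sum_s|D_s|(1/n+g_s/G)\lesssim\sqrt G$. Therefore
\[
\E[\Omega^2/G]\lesssim I^{-1/2}+I^{-1}\big(\E[\Omega^2/G]\big)^{1/2},
\]
and $\Omega=o_P(\sqrt H)$. By Step 5, $Z=O_P(\sqrt H)$. When $J>0$, $U$ is
strictly increasing and $2U'(g)=J(1+O(|g-\gamma|))$ for $|g-\gamma|\le1$. So
\eqref{est1} has a unique root with probability tending to one, and
\begin{equation}\label{gam}
J(\hat\gamma-\gamma)=Z+o_P(\sqrt H),\qquad
\hat\gamma-\gamma=O_P(H^{-1/2})=O_P(I^{-1/2}).
\end{equation}

\step{Step 7. The node parameters.}
For every graph $A$, the matrix $T=(t_{ij})$ is symmetric and balanced, with
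off-diagonal elements in $[c,1/4]$. For such matrices, \cite[Theorem 1]{YX12}
gives $(T^{-1})_{ij}=\delta_{ij}/t_{ii}-1/\sum_kt_{kk}+O(n^{-2})$, uniformly in
$i,j$. Hence
\begin{equation}\label{inv}
(T^{-1})_{ij}=\delta_{ij}/t_{ii}+O(n^{-2}),\qquad
\|T^{-1}y\|_\infty\lesssim\|y\|_\infty/n .
\end{equation}
In the unknown $y=\hat\beta-\beta$, \eqref{est2} reads $Ty=R-r(y)$, where $r$ is
continuous and $\|r(y)\|_\infty\lesssim n(|\hat\gamma-\gamma|+\|y\|_\infty^2)$.
With probability tending to one, $y\mapsto T^{-1}(R-r(y))$ maps the cube of
radius $C(\sqrt{\log n/n}+|\hat\gamma-\gamma|)$ into itself. Brouwer's theorem
gives a solution there, which is unique by strict convexity. This proves (a).

If $I/n\to\infty$, we get $\hat\beta_i-\beta_i=(T^{-1}R)_i+o_P(n^{-1/2})$. Fix
$i$ and put $\psi_j=n^2(T^{-1})_{ij}=O(1)$ for $j\ne i$. The off-diagonal
elements of $\nabla_eT$ are $O(1/n)$, and the absolute sum of all its elements
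is $O(1)$. The resolvent identity and \eqref{inv} give
$|\nabla_e\psi_j|\lesssim1/n$. For $j\ne k$, \eqref{ibp} and
$\E R_k^2\lesssim n$ now give
\[
\E[\psi_j\psi_kR_jR_k]=\sum_{l\ne j}\E[t_{jl}\nabla_{jl}(\psi_j\psi_kR_k)]=O(\sqrt n).
\]
Hence $n^{-2}\sum_{j\ne i}\psi_jR_j=O_P(n^{-3/4})$, and
\begin{equation}\label{bet}
t_{ii}(\hat\beta_i-\beta_i)=R_i+o_P(\sqrt n).
\end{equation}
The arrays $1^i$ are admissible for the scale $n$, and $V(1^i,1^j)=O(1)$ for
$i\ne j$.

\step{Step 8. The variances.}
Let $\delta_n=o_P(1)$ be the largest error in the $n+1$ estimates. Then
$\hat J/J$ and $\hat t_e/t_e$ are $1+O(\delta_n)$, and
$\|\hat a-a\|\lesssim\delta_n\sqrt H$. Differentiating along the segment between
the two parameter values shows that the third sum in $V$ changes by
$O(n\delta_n)$. This is $o_P(H)$ when $F$ contains a triangle. Otherwise that
sum is $O(1+\sqrt H)$ at both parameter values, by \eqref{S3} and the remark
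following its proof. So
\[
\hat V=V+o_P(H),\qquad\hat V_i=V_i+o_P(n).
\]
Part (d) now follows from Step 5 and \eqref{GH}, \eqref{gam}, \eqref{bet}. For
(b) and (c) it remains to show that $V\ge cH$ and $V_i\ge cn$, respectively,
with probability tending to one.

Let $C_F$ bound the spectral norm of $(K_{ef})$ for all $n$ and $A$, and take
$\gamma_0=3/C_F$. Since $K_{ef}\ge0$ and $t_e\le1/4$, we have $V_i\ge t_{ii}/4$
whenever $\gamma\le\gamma_0$. This proves (c).

For (b), put $Q(x)=\sum_ex_e^2/t_e-\gamma\sum_{e,f}K_{ef}x_ex_f$. By \eqref{S2}
and the inequality $xy\ge-(x-y)^2/4$, on $\mathcal E$,
\[
V\ge Q(u)-C(1+\sqrt H).
\]
By \eqref{D}, the zero row sums of $u$, and \eqref{Delta},
\[
cH-C\sqrt H\le\sum_eu_eK_e=\sum_eu_e\Delta_e\lesssim\|u\|(1+\sqrt H).
\]
So $\|u\|^2\ge cH$ once $H$ is large. If $|\gamma|\le\gamma_0$, then
$Q(u)\ge\|u\|^2$. By \eqref{S4}, the same holds for every $\gamma$ when
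$H\le\epsilon_0n^2$, for a small constant $\epsilon_0$ and large $n$.

There remains the case $\gamma\ge\gamma_0$ and $H>\epsilon_0n^2$. For fixed
$\delta\in(0,1)$, the array $b_e=(a_e^2+\delta^2)^{1/2}$ is admissible for the
scale $n^2$, so Step 5 gives $V(b,b)\ge-o_P(n^2)$. Also
$V(b,b)=Q(|u|)+O(\delta n^2)+o(n^2)$, where $|u|=(|u_e|)$. As $\delta$ is
arbitrary, $Q(|u|)\ge-o_P(n^2)$.

Let $u_i^\pm$ be the positive and negative parts of the $i$th row $u_i$ of $u$.
They have disjoint supports, and each sums to $\|u_i\|_1/2$. By \eqref{embed}
and $A_{jm}=p_{jm}+\xi_{jm}$, on $\mathcal E$,
\begin{align*}
Q(u)-Q(|u|)&=\gamma\sum_{e,f}K_{ef}(|u_eu_f|-u_eu_f)
\ge\frac cn\sum_i(u_i^+)^\top Au_i^-\\
&\ge\frac cn\sum_i\|u_i\|_1^2-\frac{C\|u\|^2}{\sqrt n}
\ge\frac{c\|u\|^4}{n^2}-\frac{C\|u\|^2}{\sqrt n}.
\end{align*}
The last inequality uses $|u_e|\lesssim1$. Thus
$Q(u)\ge c\epsilon_0H-o_P(n^2)$ in this case, and (b) follows.
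\end{proof}

The rate in Theorem \ref{upper} is optimal at every level of heterogeneity.

\begin{theorem}\label{lower}
Let $F$ be any connected graph with at least one edge. There is $c>0$, depending
only on $F$ and $L$, with the following property for large $n$. For every
$\beta^0$ with $\max_i|\beta_i^0|\le L/2$ and every estimator $\tilde\gamma$,
some $(\beta,\gamma)$ in \eqref{model} satisfies
\[
\frac12\le\frac{1+h(\beta)}{1+h(\beta^0)}\le2,\qquad
\PP_{\beta,\gamma}\big(|\tilde\gamma-\gamma|\ge c\,I(\beta^0)^{-1/2}\big)\ge\frac13 .
\]
\end{theorem}

\begin{proof}
Here $h,I,\xi_e,R_i$ and $\E$ refer to $\PP_0=\PP_{\beta^0,0}$, under which the
edges are independent. We first remove from $\Phi$ the part that the node
parameters can imitate. Taking expectations in the subgraph counts gives
\[
\E K_{ij}=k(\beta^0_i,\beta^0_j)+O(1/n),\qquad
n\E K_{ij,im}=\ell(\beta^0_i,\beta^0_j,\beta^0_m)+O(1/n).
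\]
The functions $k$ and $\ell\ge0$ are sums of averages of products of logistic
functions, so their derivatives are uniformly bounded, and $k$ is symmetric. For
a star, $k$ is additive and $\ell$ depends only on its first argument. With
$\bar\beta$ the mean of $\beta^0$, put
\begin{gather*}
b_i=k(\beta_i^0,\bar\beta)-\tfrac12k(\bar\beta,\bar\beta),\qquad
\lambda_i=\ell(\beta^0_i,\bar\beta,\bar\beta),\\
X=\Phi-\sum_ib_iR_i-\frac1{2n}\sum_i\lambda_iR_i^2 .
\end{gather*}
Then $|\nabla_e\nabla_fX|\lesssim\kappa_{ef}$, and
\[
\nabla_{ij}X=K_{ij}-b_i-b_j-(\lambda_iR_i+\lambda_jR_j)/n+O(1/n).
\]
Expand the main term in orthogonal products of the $\xi_e$, and sum the second
moments over $ij$.
\begin{itemize}
\item The constant term is
$O(|\beta_i^0-\bar\beta||\beta_j^0-\bar\beta|+1/n)$. It contributes $O(1+h^2)$.
\item The coefficient of $\xi_{im}$ is
$n^{-1}O(|\beta^0_j-\bar\beta|+|\beta^0_m-\bar\beta|+1/n)$, and similarly for
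$\xi_{jm}$. Pairs disjoint from $ij$ have coefficients $O(n^{-2})$. The linear
terms contribute $O(1+h)$.
\item The higher terms contribute at most
$\sum_{e,f,g}\E(\nabla_e\nabla_f\nabla_g\Phi)^2$. This is $O(n)$, and it is
$O(1)$ if $F$ is triangle-free.
\end{itemize}
For a star, the first two contributions are $O(1)$. In all cases
$\E\|\nabla X\|^2\lesssim I$.

Let $A^e$ be $A$ with the pair $e$ flipped. The exponential Efron--Stein
inequality \cite[Theorem 2]{BLM} implies, for independent edges and any function
$Y$, that
\begin{equation}\label{ES}
\E e^{Y-\E Y}\le\E\exp\Big\{2\sum_e(Y(A)-Y(A^e))_+^2\Big\}.
\end{equation}
Let $N=\|\nabla X\|$. If $w$ is the unit vector along $\nabla X(A)$, then
$N(A)-N(A^e)\le C\sum_f\kappa_{ef}|w_f|$. Hence
$\sum_e(N(A)-N(A^e))_+^2\lesssim1$. By \eqref{ES} applied to positive multiples
of $N$, the variable $(N-\E N)_+$ is sub-Gaussian with a bounded constant.

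Take $g=-\epsilon I^{-1/2}$ with a small constant $\epsilon$, and let
$\mathbb Q\propto e^{gX}\PP_0$. By \eqref{ES} again,
\[
\mathrm{KL}(\PP_0\,\|\,\mathbb Q)=\log\E e^{g(X-\E X)}
\le\log\E e^{2g^2N^2}\lesssim g^2(1+\E N^2)\lesssim\epsilon^2 .
\]
By Pinsker's inequality, $\mathbb Q$ is within $C\epsilon$ of $\PP_0$ in total
variation.

We now write $\mathbb Q$ as a mixture of models. Put
$\theta_i^2=|g|\lambda_i/n$, and give $(A,\zeta)$, $\zeta\in\mathbb R^n$, the
density proportional to
\[
\PP_0(A)\exp\Big\{g\Phi+\sum_i(\theta_i\zeta_i-gb_i)R_i-\|\zeta\|^2/2\Big\}.
\]
The marginal law of $A$ is $\mathbb Q$. Given $\zeta$, its law is
$\PP_{\beta,g}$ with $\beta_i=\beta_i^0-gb_i+\theta_i\zeta_i$. Given $A$, the
$\zeta_i$ are independent $N(\theta_iR_i,1)$. If $A$ were drawn from $\PP_0$,
then $\sum_i\theta_i^2\zeta_i^2$ would have mean $O(\epsilon)$. So under the
joint law it is at most $\sqrt\epsilon$ with probability $1-O(\sqrt\epsilon)$.
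On this event, since $b_i$ is a bounded Lipschitz function of $\beta_i^0$,
\[
\max_i|\beta_i-\beta_i^0|\lesssim\epsilon^{1/4},\qquad
|h(\beta)^{1/2}-h^{1/2}|\lesssim\epsilon h^{1/2}+\epsilon^{1/4}.
\]
For small $\epsilon$, these $(\beta,g)$ satisfy the constraints of the theorem.
Finally,
\[
\PP_0(|\tilde\gamma|\ge|g|/2)+\mathbb Q(|\tilde\gamma-g|\ge|g|/2)\ge1-C\epsilon .
\]
Hence the error is at least $|g|/2$ with probability at least $1/3$, either at
$(\beta^0,0)$ or at one of these $(\beta,g)$.
\end{proof}

\section{Discussion}
Several earlier papers combine node parameters with dependence. Stewart and
Schweinberger \cite{SS} obtain convergence rates for generalized $\beta$-models
in which known overlapping subpopulations control the dependence. Pelican and
Graham \cite{PG} test for the absence of interaction by conditioning on degrees.
Gao, Li and Xu \cite{GLX} prove identification results, and propose a
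conditional logit estimator, for pairwise stable networks with fixed effects. We
know of no earlier minimax rate or limit law for $\gamma$ in \eqref{model}.
Without node parameters, Mukherjee and Xu \cite{MX} estimate the two-star
coefficient consistently. Theorem \ref{lower} shows that free node parameters
rule this out. Mukherjee, Sen and Wu \cite{MSW} show that pseudolikelihood is
ill-conditioned in the ferromagnetic edge--triangle model with nonnegative
field. That irregularity can help joint estimation was shown for Ising models by
Ghosal and Mukherjee \cite{GM}.

Several ideas in the proofs are borrowed. Equation \eqref{est1} removes $\beta$
as in Graham's tetrad logit \cite{Graham}, with the exponential loss of minimum
probability flow \cite{MPF}, and \eqref{est2} is Besag's pseudolikelihood
equation \cite{Besag}. Conditional centring at arbitrary temperature, including
the concentration bound in Step 2, follows Chatterjee \cite{Ch1,Ch2}.
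Studentized limit theorems for conditionally centred sums are due to Comets and
Jan\v zura \cite{CJ} on lattices and to Deb \cite{Deb} for dense interactions.
Deb's general theorem has nonrandom weights, and its studentized form assumes a
positive variance. Step 5 allows weights and scales that depend on the graph,
which produces the third sum in \eqref{V}, and Step 8 proves positivity. The
replacement argument after \eqref{B} is the usual counting lemma for quasirandom
graphs. The Gaussian mixture in Theorem \ref{lower} is the device used for the
two-star model in \cite{MX}.

As an example, let $F$ be a four-cycle or a path with three edges. Suppose that
$k\le n/2$ nodes have $\beta_i=L/2$ and the others have $\beta_i=0$. Then $h$
has order $k$, so the optimal rate is $1/(1+k)$. Any diverging number of unusual
nodes therefore makes $\gamma$ estimable. For the triangle the rate is
$n^{-1/2}$ until $k$ reaches $\sqrt n$, and $1/k$ thereafter. In that case
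\[
V_i=t_{ii}-\frac\gamma n\sum_{j,m\ne i}t_{ij}t_{im}A_{jm},
\]
so the variance $V_i/t_{ii}^2$ in Theorem \ref{upper}(c) differs at leading
order from the value $1/t_{ii}$ for independent edges. When $\gamma\ne0$, $T$ is
not the Fisher information. The bound of \cite{YX12} still applies because it is
deterministic and $T$ is balanced for every graph.

Finally, we note what has not been proved. The lower bound is a minimax
statement obtained near $\gamma=0$. It does not exclude faster rates at
particular parameters, and \eqref{gam} gives one whenever $H$ is much larger than
$I$. We do not claim that $\hat\gamma$ has the smallest asymptotic variance.
Outside the ranges of $\gamma$ in (b) and (c), we have only the possibly
conservative intervals of (d). Sparse graphs, unbounded parameters and several
subgraph terms at once are not covered.

\end{document}
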